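# A Hautus Test for Time-Varying Uncertainty and the Critical Duty Cycle of Denial-of-Service Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a continuous-time linear plant whose matrices $(A,B)$ vary arbitrarily in a compact convex set, and whose state is fed back over a channel exposed to denial-of-service (DoS). Without attacks, we prove that the supremal decay rate $\Lambda$ over all causal controllers equals the infimum of the rates of certain finite algebraic obstructions. This extends the Hautus test to time-varying uncertainty, matched or not. Suppose next that $\Lambda$ and the worst-case open-loop growth rate $g$ are positive. An event-triggered controller with acknowledgments and a hold actuator then gives input-to-state stability under sufficiently infrequent attacks of any duty cycle below $\Lambda/(\Lambda+g)$. Under a nondegeneracy assumption, which full norm-bounded uncertainty satisfies, slow periodic attacks of any larger duty cycle defeat every causal controller. Finally, every decay rate is attainable at every duty cycle below one and every attack frequency exactly when no obstruction exists.

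## I. Introduction

A networked controller must cope with an inaccurate model and with a channel that an attacker can block. De Persis and Tesi [2] describe DoS attacks by their average duration and frequency. For a known plant, prediction allows the duty cycle to approach one [3]. Tripathy, Chamanbaz and Bouffanais [1] ask how much DoS can be withstood under mismatched uncertainty and event-triggered feedback. They give sufficient conditions for one Riccati-based design. Necessary conditions are known for a fixed controller [4], and for uncertain plants with random losses [5]. These results leave open how much DoS the uncertain plant itself permits.

The difficulty is already present without attacks. For a known pair $(A,B)$, the Hautus test [6] shows that uncontrollable left eigenvectors are the only limit on the decay rate. For time-varying uncertainty, generalized matching conditions [7] are only sufficient, and the exact criteria in [8], [9] concern quadratic Lyapunov functions.

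The closest results to ours show that polyhedral Lyapunov functions are universal [10], [11], and that under convexity it does not help to measure the parameters [12]. A Lyapunov function certifies that a rate is achievable. To our knowledge, no complete family of finite certificates that a rate is *unachievable* was known for this problem. Constant unknown parameters are treated in [13], and sufficient conditions for infeasibility under additive disturbances in [14].

We treat continuous-time plants with compact convex uncertainty and full state measurement. The sampling period, which is fixed in [1], is here a design variable. The contributions are as follows.

- Theorem 1 gives such a family of certificates. They determine the optimal decay rate $\Lambda$ exactly, over all causal controllers.
- Theorem 2 shows that the critical duty cycle for infrequent attacks is $\Lambda/(\Lambda+g)$, when $\Lambda,g>0$ and the uncertainty is nondegenerate.
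- Theorem 3 shows that a plant with no certificate tolerates every duty cycle below one at every frequency. Corollary 2 makes this condition explicit for the uncertainty model of [1].

### Notations and Definitions

We write $|x|$ for the Euclidean norm, $p\cdot x$ for the inner product and $\|d\|$ for the essential supremum of a signal. For convex $\varphi$, the one-sided directional derivative is $\varphi'(p;v)=\max_{\xi\in\partial\varphi(p)}\xi\cdot v$. A *polynomial norm* is a norm $\big(\sum_i(x_i\cdot p)^r\big)^{1/r}$ with finitely many terms and $r$ even. It is strictly convex, and smooth away from the origin.

**Definition 1.** A controller *achieves rate* $\gamma\in\mathbb R$ against a class of attacks if, for some $C$, every undisturbed trajectory satisfies $|x(t)|\le Ce^{-\gamma t}|x(0)|$. The loop is *input-to-state stable (ISS) with rate* $\gamma>0$ if, with a disturbance $d$, every trajectory satisfies $|x(t)|\le Ce^{-\gamma t}|x(0)|+C\|d\|$.

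**Definition 2.** A *law* is a map $k(t,z)$, $t\in[0,\tau]$, that is smooth for $z\ne0$ and positively homogeneous of degree one in $z$.

Every law satisfies $|k(t,z)-k(t',z')|\le\ell(|z-z'|+|t-t'||z|)$ for some $\ell$.

## II. Problem Formulation and Preliminaries

### A. Problem description

Consider
$$\dot x=A(t)x+B(t)u+d,\qquad (A(t),B(t))\in\mathcal P, \tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $\mathcal P$ is nonempty, compact and convex. Let $L$ bound the norms of its matrices. A *realization* is a measurable map $t\mapsto(A(t),B(t))\in\mathcal P$. The uncertainty model of [1], with a positive definite bound, is
$$A=A_0+\Delta A,\qquad \Delta A^T\Delta A\le F,\quad F>0,\qquad B\text{ known}. \tag{2}$$

Let $\Phi$ range over the transition matrices of $\dot x=A(t)x$ on $[0,t]$. By submultiplicativity, the limit
$$g=\lim_{t\to\infty}t^{-1}\ln\sup\|\Phi\|$$
exists, and $e^{gt}\le\sup\|\Phi\|\le C_{g'}e^{g't}$ for every $g'>g$.

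An attack signal is a locally finite family of disjoint intervals during which transmissions fail. We denote by $T_{\rm off}(s,t)$ the attacked time in $[s,t]$, and by $N_{\rm off}(s,t)$ the number of attacks that start in $[s,t]$.

For the impossibility results we set $d=0$ and admit a very large class of controllers. A *causal controller* assigns a locally integrable input to each initial state, realization and attack signal, subject to two rules:

- The input on $[0,t)$ does not depend on the realization on $[t,\infty)$.
- During an attack that starts at time $a$, the input does not depend on the realization on $[a,\infty)$.

Memory, prediction, actuator buffers and measurement of the parameters outside attacks are all allowed.

**Problem Statement:** Find the best decay rate, and the largest DoS duty cycle, that causal controllers can guarantee for (1).

**Proposed Solution:** We prove a duality between Lyapunov norms and finite obstructions. A norm yields an event-triggered controller. An obstruction yields a realization that defeats any given controller.

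### B. Dual approach for robust controller design

Define
$$R_{\mathcal P}=\{(p,A^Tp):\ p\in\mathbb R^n,\ (A,B)\in\mathcal P,\ B^Tp=0\}.$$
More generally, a *relation* on a Euclidean space $E$ is a nonempty closed set $R\subset E\times E$ that is invariant under real scalar multiples, satisfies $|q|\le L|p|$, and has convex (possibly empty) fibres $R(p)=\{q:(p,q)\in R\}$. The set $R_{\mathcal P}$ is a relation.

**Definition 3.** An *obstruction* for $R$ consists of pairs $(p_i,q_i)\in R$, $i=1,\dots,N$, with $p_i\ne0$, and a real matrix $H$ such that $q_i=\sum_jH_{ij}p_j$. Its *rate* is
$$\max_i\Big(-H_{ii}+\sum_{j\ne i}|H_{ij}|\Big).$$
Let $\Lambda(R)$ be the infimum of these rates, with $\inf\emptyset=\infty$, and put $\Lambda=\Lambda(R_{\mathcal P})$.

For the plant, an obstruction is thus a solution of
$$p_i^TB_i=0,\qquad p_i^TA_i=\sum_jH_{ij}p_j^T,\qquad (A_i,B_i)\in\mathcal P. \tag{3}$$

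**Remark 1.** For $N=1$, (3) describes a real uncontrollable left eigenvector. In general, each row may use a different plant, and $N$ may exceed $n$.

A seminorm $\varphi$ *has rate* $\lambda$ on $R$ if
$$\varphi'(p;-q)\ge\lambda\varphi(p)\qquad\text{for all }(p,q)\in R. \tag{4}$$
Dual norms are used for inclusions without inputs in [15]. At a kink of $\varphi$, condition (4) constrains only one subgradient, so ordinary smoothing need not preserve it. The first lemma overcomes this.

**Lemma 1.** If a norm has rate $\lambda$ on a relation $R$, then for each $\lambda'<\lambda$ some polynomial norm has rate $\lambda'$ on $R$.

*Proof.* Fix $\lambda'<\lambda_2<\lambda_1<\lambda$. Since $|q|\le L|p|$, adding a small multiple of $|\cdot|$ gives a strictly convex norm $\varphi$ with rate $\lambda_1$. Let $S=\{\varphi=1\}$.

For $p\in S$, the minimax theorem gives $\xi_p\in\partial\varphi(p)$ with $\xi_p\cdot q\le-\lambda_1$ for all $q\in R(p)$. We have $\xi_p\cdot p=1$, and $R$ is closed with $|q|\le L|p|$. Hence
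$$\xi_p\cdot(q'+\lambda_2p')<0\qquad\text{for all }q'\in R(p') \tag{5}$$
whenever $p'\in S$ is close to $p$. By strict convexity, (5) holds on a cap $\{p'\in S:\xi_p\cdot p'>c_p\}$ with $0<c_p<1$.

Cover $S$ by finitely many caps and let $x_i$ be the corresponding vectors $\xi_p/c_p$. Then $\max_i|x_i\cdot p|\ge a$ on $S$ for some $a>1$. For even $r$, put $\varphi_r(p)=(\sum_i(x_i\cdot p)^r)^{1/r}$. For $p\in S$ and $q\in R(p)$,
$$\nabla\varphi_r(p)\cdot q+\lambda_2\varphi_r(p)=\varphi_r(p)^{1-r}\sum_i(x_i\cdot p)^{r-1}\,x_i\cdot(q+\lambda_2p).$$
If $|x_i\cdot p|>1$, then $p$ or $-p$ lies in the $i$th cap, and the $i$th term is negative by (5). The other terms are bounded uniformly in $r$. The right side is therefore at most $Ca^{1-r}$, which is below $(\lambda_2-\lambda')\varphi_r(p)$ for large $r$. ∎

**Lemma 2 (duality).** No norm has a rate above $\Lambda(R)$ on a relation $R$. For every $\lambda<\Lambda(R)$, some polynomial norm has rate $\lambda$.

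*Proof.* Take a norm $\varphi$ and an obstruction, and let $i$ maximize $\varphi(p_i)$. Every $\xi\in\partial\varphi(p_i)$ satisfies
$$\xi\cdot q_i\ge\Big(H_{ii}-\sum_{j\ne i}|H_{ij}|\Big)\varphi(p_i).$$
This proves the first claim.

For the second, we use induction on $\dim E$, the case $E=0$ being trivial. Fix $\lambda<\lambda_1<\lambda_2<\lambda_3<\Lambda(R)$.

*Step 1: an implicit Euler step.* Let $\sigma>0$ satisfy $\sigma L<1$ and $\theta:=1+\sigma\lambda_3>0$. We claim that some norm $\varphi_\sigma$ satisfies
$$\varphi_\sigma(p-\sigma q)\ge\theta\varphi_\sigma(p)\qquad\text{on }R. \tag{6}$$
For a compact symmetric convex set $K$, put
$$G(K)=\{\theta p:\ (p,q)\in R,\ p-\sigma q\in K\}.$$
This set is symmetric and contains $0$. It is compact because $|p-\sigma q|\ge(1-\sigma L)|p|$. The map $G$ is monotone and positively homogeneous. Let $K_0$ be the unit ball and $K_{k+1}=\operatorname{conv}(K_0\cup G(K_k))$. These sets increase.

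Suppose that their radii $r_k$ tend to infinity. A subsequence of $K_k/r_k$ converges in the Hausdorff metric to a symmetric convex set $K$ of radius one. Since $K_k\subset K_{k+1}$,
$$K_k/r_k\subset\operatorname{conv}\big(K_0/r_k\cup G(K_k/r_k)\big).$$
Carathéodory's theorem and the closedness of $R$ give $K\subset\operatorname{conv}G(K)$.

For $0<\varepsilon<1$, choose a polytope between $(1-\varepsilon)K$ and $K$. Its vertices are convex combinations of $0$ and finitely many nonzero points $\theta p_i\in G(K)$. With the corresponding $q_i$,
$$p_i-\sigma q_i\in K\subset\frac{\theta}{1-\varepsilon}\operatorname{conv}\{\pm p_j\}.$$
Thus $p_i-\sigma q_i=\sum_jC_{ij}p_j$ with $\sum_j|C_{ij}|\le\theta/(1-\varepsilon)$. The matrix $H=(I-C)/\sigma$ defines an obstruction of rate at most $(\theta/(1-\varepsilon)-1)/\sigma$. As $\varepsilon\to0$, this bound tends to $\lambda_3<\Lambda(R)$, a contradiction.

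So $\bigcup_kK_k$ is bounded, and its gauge $\varphi_\sigma$ is a norm. If $(p,q)\in R$ and $\varphi_\sigma(p-\sigma q)<1$, then $p-\sigma q\in K_k$ for some $k$. Hence $\theta p\in K_{k+1}$, and (6) follows by homogeneity.

*Step 2: the limit $\sigma\to0$.* Normalize $\max_{|p|=1}\varphi_\sigma(p)=1$. Along a sequence $\sigma\to0$, these norms converge to a nonzero seminorm $\varphi$. By (6) and convexity,
$$\frac{\varphi_\sigma(p-sq)-\varphi_\sigma(p)}{s}\ge\lambda_3\varphi_\sigma(p)\qquad\text{for }s\ge\sigma.$$
Letting $\sigma\to0$ and then $s\to0$ shows that $\varphi$ has rate $\lambda_3$. If $\varphi$ is a norm, Lemma 1 finishes the proof.

*Step 3: the kernel.* Otherwise $E_0=\ker\varphi$ is a nonzero proper subspace. Let $\pi$ be the orthogonal projection onto it. Every obstruction for $R\cap(E_0\times E_0)$ is one for $R$. By induction, a polynomial norm $\psi$ on $E_0$ has rate $\lambda_3$ on that relation.

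Consider the relation $R'=R\cap(E_0\times E)$ and the norm $\Psi_0(p)=\psi(\pi p)+M|p-\pi p|$. On $R'$, for $p\neq0$,
$$\Psi_0'(p;-q)=-\nabla\psi(p)\cdot\pi q+M|q-\pi q|.$$
The pairs in $R'$ with $|p|=1$ and $-\nabla\psi(p)\cdot\pi q\le\lambda_2\psi(p)$ form a compact set on which $q\notin E_0$. Hence $\Psi_0$ has rate $\lambda_2$ on $R'$ for large $M$. By Lemma 1, a polynomial norm $\Psi$ on $E$ has a rate greater than $\lambda_1$ on $R'$.

The compact set
$$Z=\{(p,q)\in R:\ |p|=1,\ \Psi'(p;-q)\le\lambda_1\Psi(p)\}$$
contains no pair with $p\in E_0$. So $\varphi(p)\ge c>0$ on $Z$. At pairs outside $Z$ with $|p|=1$, both $\varphi$ and $\Psi$ satisfy (4) with $\lambda_1$. On $Z$, $\varphi$ does so with margin at least $(\lambda_3-\lambda_1)c$. Thus the norm $\varphi+\varepsilon\Psi$ has rate $\lambda_1$ on $R$ for small $\varepsilon>0$. Lemma 1 completes the induction. ∎

Feedback laws are obtained by Artstein's partition-of-unity argument [16].

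**Lemma 3.** Let $Q(t,z,w)$ be continuous for $t\in[0,\tau]$ and $z\ne0$, convex in $w$, and positively homogeneous of some degree in $(z,w)$. Suppose that for each $t$ and $z\neq0$ some $w$ gives $Q<0$. Then a law $k$ satisfies $Q(t,z,k(t,z))<0$ for $z\ne0$. It can be chosen independent of $t$ if $Q$ is. It can be chosen with $k(\tau,\cdot)=0$ if $Q(\tau,\cdot,0)<0$.

*Proof.* A value $w$ that works at one point of $[0,\tau]\times\{|z|=1\}$ works nearby. Combine finitely many such values by a smooth partition of unity, and extend by homogeneity. For the last claim, use only $w=0$ near $t=\tau$. ∎

### C. Event-triggered transmission rule

An *event-triggered hold controller* is specified by laws $k_1,\dots,k_J$ on $[0,\tau]$, a sampling period $h$ that divides $\tau$, and a threshold $\mu\in(0,1]$. Transmissions are acknowledged. The actuator holds the last value received, initially $0$. Time is divided into *waits* and *episodes*, beginning with a wait at level $1$.

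- In a wait at level $j$, the sensor sends $k_j(0,x)$ at every sample. The first success, at time $s$, starts an episode at level $j$. A wait may have length zero.
- At samples $t\in(s,s+\tau)$, the sensor sends $k_j(t-s,x(t))$ only if
$$|k_j(t-s,x(t))-u(t^-)|>\mu|x(t)|. \tag{7}$$
- A failed transmission *aborts* the episode and starts a wait at level $\min(j+1,J)$. Otherwise the episode is *completed* at time $s+\tau$, and a wait at level $1$ starts.

Put $X(t)=|x(t)|+|u(t^-)|$.

**Lemma 4.** Fix $\tau$, the laws, $\varepsilon>0$ and $g'>\max(g,0)$.

(a) For sufficiently small $h$ and $\mu$, an episode that starts at $s$ with law $k$ satisfies
$$|x(t)-\bar x(t)|+|u(t)-k(t-s,\bar x(t))|\le\varepsilon|x(s)|+C\|d\|,$$
where $\dot{\bar x}=A(t)\bar x+B(t)k(t-s,\bar x)$ and $\bar x(s)=x(s)$.

(b) A wait that starts at $s$ satisfies $X(t)\le C_0e^{g'(t-s)}(X(s)+\|d\|)$, where $C_0\ge1$ depends only on $\mathcal P$ and $g'$.

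(c) Let $s$ be a sample and $\nu=N_{\rm off}(s,t)+1$. In $[s,t]$, at most $\nu$ waits of positive length begin and at most $\nu$ episodes are aborted. The total waiting time is at most $T_{\rm off}(s,t)+h\nu$.

*Proof.* (a) If $t'$ is the latest sample, (7) gives $|u(t)-k(t'-s,x(t'))|\le\mu|x(t')|$. Gronwall's inequality bounds $|x|$ and $|\dot x|$ by a multiple of $|x(s)|+\|d\|$, uniformly in $h$ and $\mu$. Therefore
$$|u(t)-k(t-s,x(t))|\le C'(h+\mu)(|x(s)|+\|d\|).$$
A second application of Gronwall's inequality gives the claim.

(b) Apply variation of constants with a constant input.

(c) At most $\nu$ attacks meet $[s,t]$. Each abort starts a wait of positive length. Such waits begin at jammed samples and are separated by successes, so they begin in distinct attacks. Each waiting period of length $h$ begins at a jammed sample, and an interval of length $l$ contains at most $l/h+1$ samples. ∎

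## III. Main results

The attack class is that of [2]. Its parameters are $\rho\in[0,1)$ and $f,\kappa,\eta\ge0$.

**Assumption 1 (DoS duration).** $T_{\rm off}(s,t)\le\kappa+\rho(t-s)$ for all $s\le t$.

**Assumption 2 (DoS frequency).** $N_{\rm off}(s,t)\le\eta+f(t-s)$ for all $s\le t$.

The next assumption is used only where stated. The model (2) satisfies it.

**Assumption 3 (nondegeneracy).** The matrices $A$ occurring in $\mathcal P$ have no common invariant subspace other than $0$ and $\mathbb R^n$. For every $x\ne0$ and every $u$, the vector $Ax+Bu$ is not constant on $\mathcal P$.

Three further lemmas are needed. In the first two, set $d=0$, fix an obstruction (3) of rate less than $\lambda$, and put $\omega(x)=\max_i|p_i\cdot x|$. The first lets the uncertainty use hysteresis switching, a device from supervisory control [17].

**Lemma 5.** Fix a causal controller, an attack signal, $x(0)$, and a realization on $[0,s)$. Suppose that the state on $[s,t]$ is bounded uniformly over all continuations of the realization. Then some continuation gives
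$$\omega(x(r))\ge e^{-\lambda(r-s)}\omega(x(s))\qquad\text{for all }r\in[s,t].$$

*Proof.* Assume $\omega(x(s))>0$ and put $y_i=p_i\cdot x$. Choose $\varepsilon>0$ such that $-H_{ii}+(1+\varepsilon)\sum_{j\ne i}|H_{ij}|\le\lambda$ for all $i$.

Select an index $i$ that maximizes $|y_i|$. Apply $(A_i,B_i)$ until $\omega(x)=(1+\varepsilon)|y_i|$, and then select again. By causality, a switch does not change the earlier trajectory. While $i$ is selected, $\dot y_i=\sum_jH_{ij}y_j$ whatever the input, so $\frac{d}{dt}|y_i|\ge-\lambda|y_i|$. After $k$ switches,
$$\omega(x(r))\ge(1+\varepsilon)^ke^{-\lambda(r-s)}\omega(x(s)).$$
The bound on the state limits $k$, so the construction reaches time $t$. ∎

**Lemma 6.** Under Assumption 3 there is $c>0$ with the following property. For every $T\ge3$, every $x(0)$ and every integrable open-loop input on $[0,T]$, some realization gives $\omega(x(T))\ge ce^{gT}\omega(x(0))$.

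*Proof.* Scale so that $\omega(x(0))=1$. The constants $c_i>0$ below do not depend on $T$, $x(0)$ or $u$.

We first make two trajectories separate. Lemma 5 gives a realization $(A(t),B(t))$ whose trajectory satisfies $|x(t)|\ge c_1$ on $[0,1]$. The diameter of $\{Ax+Bu:(A,B)\in\mathcal P\}$ is a seminorm in $(x,u)$ whose kernel lies in $\{x=0\}$. It therefore dominates a positive multiple of $|x|$. So the set
$$D(t)=\{(A'-A(t))x(t)+(B'-B(t))u(t):\ (A',B')\in\mathcal P\}$$
contains $0$ and has diameter at least $c_2$. For one of the $2n$ signed coordinate vectors $v$, it follows that
$$\int_0^1\max_{\zeta\in D(t)}v\cdot\zeta\,dt\ge\frac{c_2}{2n}.$$
Choose a measurable maximizer $\zeta(t)$, with realization $(A'(t),B'(t))$ and trajectory $x'$. The difference $z=x'-x$ solves $\dot z=A'(t)z+\zeta$ with $z(0)=0$. The integral is thus at most $(1+L)\max_{[0,1]}|z|$, and $|z(t_1)|\ge c_3$ for some $t_1\le1$.

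After $t_1$, give both trajectories the same realization, so that $z$ follows the open-loop dynamics. We use irreducibility as in [18]. Let $\mathcal S$ be the set of transition matrices over times at most one, and let $z\ne0$. Differentiating $e^{s_1A_1}\cdots e^{s_kA_k}z$ at $s=0$ shows that the span of $\mathcal Sz$ contains all products $A_1\cdots A_kz$. This span is therefore $\mathbb R^n$. The same holds for the transposes. By compactness, for all matrices $M$ and vectors $z$,
$$\sup_{\Phi,\Phi'\in\mathcal S}|p_1\cdot\Phi'M\Phi z|\ge c_4\|M\||z|.$$

Take for $M$ a transition matrix over time $T-3$ with $\|M\|\ge e^{g(T-3)}/2$. Then $\omega(z)\ge c_5e^{gT}$ at some time in $[T-3,T]$. At that time one of the two trajectories has $\omega\ge c_5e^{gT}/2$. Continue that trajectory to time $T$ by Lemma 5. ∎

To detect whether an obstruction exists, we adapt the classical recursion for uncontrollable modes. Put $W_0=\mathbb R^n$ and
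$$W_{j+1}=\operatorname{span}\{p\in W_j:\ (p,q)\in R_{\mathcal P}\text{ for some }q\in W_j\}. \tag{8}$$
By induction, the vectors of any obstruction lie in every $W_j$. Conversely, if $W_{j+1}=W_j\ne0$, a basis taken from the spanning set is an obstruction. Hence $\Lambda=\infty$ if and only if $W_n=0$.

**Lemma 7.** Let $\Lambda=\infty$. For all $\tau,\varepsilon>0$ there is a law with $k(\tau,\cdot)=0$ such that $u=k(t,x)$ and $d=0$ give $|x(\tau)|^2\le\varepsilon|x(0)|^2$ for every realization.

*Proof.* We add integrators in the manner of [19]. Let $\pi_j$ project orthogonally onto $W_j$, and consider
$$\Sigma_j:\quad\dot z=\pi_j\big(A(z+v)+Bu\big),\qquad z\in W_j,$$
with input $(v,u)\in W_j^\perp\times\mathbb R^m$. We claim that for every $\varepsilon>0$ there are a law for $\Sigma_j$ that vanishes at $t=\tau$, and a $C^1$ function $V(t,z)$, such that:

- $V$ is positive definite and positively homogeneous of degree two in $z$;
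- $V(0,z)\le\varepsilon|z|^2$ and $V(\tau,z)\ge|z|^2$;
- $\dot V<0$ under the law, for all $z\ne0$ and $(A,B)\in\mathcal P$.

The claim is trivial for $j=n$, and the case $j=0$ proves the lemma.

Suppose that it holds for $j+1$ with $\varepsilon/4$. Write $W_j=W_{j+1}\oplus Y$ orthogonally, with coordinates $(z,y)$. Split the law as $(a,k')$, where $a$ is its $Y$-component and $k'$ is an input for $\Sigma_j$. Take a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty]$. Define
$$\tilde y=y-\chi\Big(\frac{|z|}{\delta|y|}\Big)a(t,z),\qquad V^+=V(t,z)+\beta(t)|\tilde y|^2.$$
Here $\beta$ is smooth and positive, $\beta(\tau)=1$, and $\beta(0)$ is so small that $V^+(0,\cdot)\le\frac\varepsilon2|\cdot|^2$. The function $V^+$ is $C^1$, homogeneous and positive definite. Since $a(\tau,\cdot)=0$, we have $V^+(\tau,\cdot)\ge|\cdot|^2$.

Because $|a|\le\ell|z|$, we have $\|\partial\tilde y/\partial y-I\|\le4\ell\delta\sup|\chi'|$. Choose $\delta$ so that this is less than one and $2\ell\delta\le1$. At a point $(z,y)\ne0$ there are two possibilities.

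- If $\tilde y=0$, then $|y|\le\ell|z|$, so $z\ne0$ and $y=a(t,z)$. The first derivatives of $V^+$ and $V$ agree there, and the input $k'$ gives $\dot V^+<0$.
- If $\tilde y\ne0$, then $p=\nabla V^+$ has a nonzero $Y$-component, so $p\in W_j\setminus W_{j+1}$. By (8), the compact convex set $\{((I-\pi_j)A^Tp,B^Tp):(A,B)\in\mathcal P\}$ misses $0$. Hence some input satisfies $p\cdot(Av+Bu)\le-1$ on $\mathcal P$. A large multiple of it gives $\dot V^+<0$.

Multiply $V^+$ by a smooth function of time that decreases from $2$ to $1$. Make its slope at $\tau$ so steep that the zero input gives strict decrease there. Lemma 3, applied to the maximum over $\mathcal P$ of the derivative of this product, supplies the law. ∎

We can now state the main results.

**Theorem 1 (Hautus test).** Suppose that there is no attack.

(a) No causal controller achieves a rate $\lambda>\Lambda$.

(b) Every rate $\lambda<\Lambda$ is achieved by a static, globally Lipschitz, positively homogeneous feedback $u=k(x)$.

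In particular, (1) is robustly exponentially stabilizable if and only if $\Lambda>0$.

**Theorem 2 (critical duty cycle).** Let $g>0$ and $\Lambda_+=\max(\Lambda,0)$. Put
$$\rho^*=\frac{\Lambda_+}{\Lambda_++g},$$
with $\rho^*=1$ if $\Lambda=\infty$.

(a) If $\rho<\rho^*$, there are $f,\gamma>0$ and an event-triggered hold controller such that, for all $\kappa$ and $\eta$, the loop is ISS with rate $\gamma$ under Assumptions 1 and 2.

(b) Let Assumption 3 hold and $\rho^*<\rho<1$. For every sufficiently large $\Theta$, no causal controller achieves even rate $0$ against the attack that blocks the first $\rho\Theta$ time units of each period $\Theta$.

The attack in (b) satisfies Assumptions 1 and 2 with $\kappa=\Theta$, $\eta=1$ and $f=1/\Theta$. So (b) applies however small a positive frequency bound is imposed.

**Theorem 3 (tolerance of every attack class).** The following are equivalent.

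(i) The plant has no obstruction.

(ii) For all $\rho<1$, all $f,\kappa,\eta$ and all $\gamma>0$, some event-triggered hold controller makes the loop ISS with rate $\gamma$ under Assumptions 1 and 2.

If $g>0$ and Assumption 3 holds, they are also equivalent to:

(iii) For all $\rho<1$ and all $f,\kappa,\eta$, some causal controller achieves rate $0$ under Assumptions 1 and 2.

The proofs fall into three cases.

### Case 1. No attack: proof of Theorem 1

(a) Suppose that a controller achieves $\lambda>\Lambda$. Choose $\lambda'\in(\Lambda,\lambda)$, an obstruction of rate below $\lambda'$, and $x(0)$ with $\omega(x(0))>0$. For every $t$, Lemma 5 gives a realization with $\omega(x(t))\ge e^{-\lambda't}\omega(x(0))$. This contradicts rate $\lambda$ for large $t$.

(b) By Lemma 2, a polynomial norm $\varphi$ has a rate $\lambda_1>\lambda$ on $R_{\mathcal P}$. Its dual norm $V(x)=\max_{\varphi(p)\le1}p\cdot x$ is $C^1$ away from $0$. The maximizer is $p=\nabla V(x)$, and it satisfies $\varphi(p)=1$ and $x=V(x)\nabla\varphi(p)$. Whenever $(A,B)\in\mathcal P$ and $B^Tp=0$, we therefore have
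$$p\cdot Ax=V(x)\,\nabla\varphi(p)\cdot A^Tp\le-\lambda_1V(x).$$
So the compact convex set $\{(p\cdot Ax+\lambda V(x),B^Tp):(A,B)\in\mathcal P\}$ misses the ray $[0,\infty)\times\{0\}$.

Strong separation gives a functional $(\alpha,u)$, with $\alpha\ge0$, that is negative on this set. By compactness we may increase $\alpha$ slightly, and then rescale to $\alpha=1$. Thus
$$\max_{(A,B)\in\mathcal P}\nabla V(x)\cdot(Ax+Bu)+\lambda V(x)<0.$$
Lemma 3 gives a time-independent law with $\dot V\le-\lambda V$. ∎

### Case 2. Infrequent attacks: proof of Theorem 2

Say that a wait or an episode has *factor* $a$ if $X(\text{end})\le aX(\text{start})+G\|d\|$, with $G$ independent of the trajectory. Waits of length zero are ignored.

(a) Choose $0<\lambda<\lambda_1<\Lambda$ and $g'>g$ with $(1-\rho)\lambda>\rho g'$. Let $J=1$, and use the law of Theorem 1(b) with rate $\lambda_1$. Take $\tau$ large and then $h,\mu$ small. By Lemma 4, there is $C\ge1$ such that:

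- a completed episode has factor $e^{-\lambda\tau}$;
- an initial part of an episode, of length $l$, has factor $Ce^{-\lambda l}$;
- a wait of length $l$ has factor $Ce^{g'l}$, provided that waits have bounded length.

Choose $f>0$ so small that
$$\gamma:=(1-\rho)\lambda-\rho g'-f\big(2\ln C+h(\lambda+g')\big)>0.$$
Then $\rho+hf<1$, so Lemma 4(c) does bound the length of a wait.

Consider consecutive waits and episodes of total length $D$ and total waiting time $w$. Lemma 4(c) applies with $\nu\le\eta+1+fD$ and gives $w\le\kappa+\rho D+h\nu$. The product of the factors is at most
$$C^{2\nu}e^{-\lambda(D-w)+g'w}\le C'e^{-\gamma D}.$$
Each wait or episode lasts at least $h$, so the disturbance terms are bounded by a geometric series. The lengths are also bounded above, so the estimate extends to intermediate times. This proves ISS.

(b) Choose $\lambda>\Lambda_+$ with $\rho g>(1-\rho)\lambda$, and an obstruction of rate below $\lambda$. Suppose that a controller achieves rate $0$ against the periodic attack.

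During each attack, the input is an open-loop function fixed by the past. Apply Lemma 6 there, and Lemma 5 on the rest of the period. Each period then multiplies $\omega(x)$ by at least
$$c\,e^{(\rho g-(1-\rho)\lambda)\Theta}.$$
This exceeds $2$ once $\Theta$ passes a bound that does not depend on the controller. Any initial state with $\omega(x(0))>0$ gives a contradiction. ∎

### Case 3. Attacks of any frequency: proof of Theorem 3

Theorem 1(a) gives (ii)⇒(i), and (ii)⇒(iii) is immediate. Under the additional hypotheses, Theorem 2(b) gives (iii)⇒(i).

It remains to prove (i)⇒(ii). The attacker may strike at the peak of a transient. Each level is therefore designed to undo the damage done at all lower levels.

Choose $\tau$ with $\rho+2\tau f<1$. A *cycle* runs from time $0$, or from a completion, to the next completion. By Lemma 4(c), the length $D$ of any initial part of a cycle satisfies
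$$D\le\tau(\nu+1)+\kappa+\rho D+h\nu,\qquad\nu\le\eta+1+fD.$$
Since $h\le\tau$, this gives bounds $D\le\bar D$ and $\nu\le\bar\nu$ that do not depend on the laws, $h$ or $\mu$. Take $J\ge\bar\nu+1$, so that the $j$th episode of a cycle has level $j$. By Lemma 4(b), every wait has factor $\bar C=C_0e^{g'\bar D}$.

Choose the laws recursively. Suppose that $k_1,\dots,k_{j-1}$ are fixed. By Lemma 4(a), every initial part of an episode at level $i<j$ has a factor $C_i\ge1$ that is valid for all small $h$ and $\mu$. Pick $\varepsilon_j>0$ with
$$2\varepsilon_j\,\bar C^{\,j}\,C_1\cdots C_{j-1}\le e^{-\gamma\bar D}.$$
Lemma 7 gives a law $k_j$ that contracts $|x|$ by $\varepsilon_j$ in time $\tau$ and vanishes at $t=\tau$.

Finally, take $h$ and $\mu$ so small that Lemma 4(a) holds for all the laws with $\varepsilon=\min_j\varepsilon_j$. A completed episode at level $j$ then has factor $2\varepsilon_j$. Every cycle therefore has factor $e^{-\gamma\bar D}$ and lasts at most $\bar D$. Growth within a cycle is uniformly bounded, so the loop is ISS with rate $\gamma$. ∎

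**Corollary 1.** Let $\mathcal P$ be semialgebraic and given by rational data. Then it is decidable whether $\Lambda=\infty$. If $\Lambda$ is finite, it can be computed to any prescribed accuracy.

*Proof.* A basis of the span of an obstruction, chosen among its vectors, is again an obstruction. Existence therefore reduces to the case $N\le n$, which Tarski's theorem decides.

For rational $\lambda$, two further statements are decidable in the same way: that some obstruction with $N$ vectors has rate at most $\lambda$, and that some polynomial norm with $N$ terms and exponent $r$ has rate $\lambda$. Enumerate both. By Definition 3 and Lemma 2, the resulting upper and lower bounds converge to $\Lambda\ge-L$. ∎

An exact decision procedure cannot be expected. For $B=0$ we have $\Lambda=-g$, and it is undecidable whether $g\le0$ [20].

**Corollary 2.** Consider (2) with $\operatorname{rank}B=m<n$. Let the columns of $U$ be an orthonormal basis of $\ker B^T$, and put
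$$\Gamma=U^TA_0B\,(B^TFB)^{-1}B^TA_0^TU.$$
If $\lambda_{\min}(\Gamma)>1$, then Theorem 3(ii) holds. If $\lambda_{\min}(\Gamma)<1$ and $g>0$, a periodic attack with duty cycle below one defeats every causal controller.

*Proof.* Here $W_1=\ker B^T$. For a unit vector $p$, the vectors $B^T\Delta A^Tp$ fill the ellipsoid $\{b:b^T(B^TFB)^{-1}b\le1\}$. Hence
$$W_2=\operatorname{span}\{Uz:\ z^T\Gamma z\le|z|^2\}.$$
In the first case $W_2=0$, and Theorem 3 applies. In the second, the cone has nonempty interior, so $W_2=W_1\ne0$ and Theorem 2(b) applies. ∎

## IV. Illustrative results

**Batch reactor.** The benchmark used in [1] comes from the unstable continuous-time model [21]
$$A_0=\begin{bmatrix}1.38&-0.2077&6.715&-5.676\\-0.5814&-4.29&0&0.675\\1.067&4.273&-6.654&5.893\\0.048&4.273&1.343&-2.104\end{bmatrix},\qquad B=\begin{bmatrix}0&0\\5.679&0\\1.136&-3.146\\1.136&0\end{bmatrix}.$$
Take $F=\delta^2I$. With suitable orthonormal bases $U$ of $\ker B^T$ and $U_1$ of the range of $B$,
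$$U^TA_0U_1\approx\begin{bmatrix}6.715&-1.317\\1.317&4.503\end{bmatrix}.$$
Its smallest singular value is $\delta^*\approx4.656$, and $\lambda_{\min}(\Gamma)=(\delta^*/\delta)^2$. For $\delta<\delta^*$, every attack class with $\rho<1$ can be tolerated. For $\delta>\delta^*$, some such class defeats every causal controller.

**An exact optimal rate.** Consider
$$\dot x_1=x_2+a(t)x_3,\qquad\dot x_2=x_3,\qquad\dot x_3=u,\qquad|a(t)|\le\delta.$$
Every frozen plant is controllable. Nevertheless,
$$\Lambda=\frac{z^*}{2\delta}\approx\frac{0.639}{\delta},\qquad\text{where }z^*-1=e^{-z^*}.$$

Indeed, obstructions lie in the plane $p_3=0$. The relation on this plane consists of the multiples of $((1,s),(0,1))$ with $|s|\le\delta$. Suppose that a smooth norm has rate $\lambda>0$ on it, and put $\psi(s)=\varphi(1,s)$. Then $\psi'\le-\lambda\psi$, and
$$-e^{-2\lambda\delta}\psi(-\delta)\le-\psi(\delta)\le\nabla\varphi(1,-\delta)\cdot(1,\delta)\le(1-2\lambda\delta)\psi(-\delta).$$
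Hence $2\lambda\delta\le z^*$.

Conversely, $|1-z|\le e^{-z}$ for $z\le z^*$. So for $2\lambda\delta=z^*$, the maximum in the norm
$$\varphi(p)=\max_{|s|\le\delta}e^{-\lambda s}\,|p_1-\lambda(p_2-sp_1)|$$
is attained at $s$ when $p=(1,s)$. This norm has rate $\lambda$, and Lemma 2 gives the formula.

For a quadratic norm, $-\psi'/\psi=(s_0-s)/((s_0-s)^2+b^2)$ for some $s_0$ and $b\neq0$. This forces $\lambda<0.5/\delta$. Designs based on a common quadratic Lyapunov function thus fall short of the optimum.

## V. Conclusion

For continuous-time plants with compact convex time-varying uncertainty, the finite obstructions (3) determine the best decay rate of any causal controller. When the open-loop growth rate is positive and the uncertainty is nondegenerate, they also determine the critical duty cycle of infrequent DoS attacks. Below that duty cycle, an event-triggered controller with a hold actuator suffices. Plants without obstructions tolerate every duty cycle below one at every frequency, although the controller may need high gains and fast sampling.

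The borderline $\rho=\rho^*$ is not settled here. Neither is the exact threshold at a fixed sampling period, or at a prescribed positive frequency when obstructions exist.
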